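# A short proof of the intersection theorem for capacity and minimum load constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a mixed integer set with one nonnegative integer variable, in which a linear form of the continuous variables has an upper and a lower bound, both affine in the integer variable. Yaman proved that, under a sign condition on the two bounds, the convex hull of this set is the intersection of the convex hulls of the two one-sided sets. We give a short, self-contained proof that uses only convexity and the median of three numbers. The proof allows real data and arbitrary convex side constraints. It also shows that, without the sign condition, at most one additional bound on the integer variable is needed.

*Keywords:* Splittable flow arc set; Mixed integer knapsack set; Minimum load constraints; Convex hull; Helly's theorem

## 1. Introduction

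Let $N=\{1,\dots,n\}$ index a set of clients with demands $a_i>0$. Suppose that $y\in\mathbb Z_+$ units of a resource are installed and that an amount $x_i\in[0,a_i]$ is served to client $i$. The points $(x,y)$ that satisfy the capacity constraint $\sum_{i\in N}x_i\le u_0+uy$ form the *splittable flow arc set*. Its convex hull is known from the work of Magnanti et al. [1], Atamtürk and Rajan [2] and Atamtürk and Günlük [3]. Atamtürk [4] treats the more general *mixed integer knapsack set* with one integer variable.

Yaman [5] adds the minimum load constraint $\sum_{i\in N}x_i\ge \ell_0+\ell y$ and shows that, when $u\ge\ell$ and $u_0\ge\ell_0$, the two constraints can be convexified separately. This follows from her main theorem, which concerns two opposite bounds on a linear form over a rational polyhedron. Her proof starts from the sufficiency of split cuts for sets with one integer variable [6,7]. It represents these cuts by Farkas multipliers and then examines the extreme rays of the multiplier cone case by case. We know of no other published proof. A related result of Andersen et al. [8], reproved by Dash et al. [9], states that every split cut comes from a relaxation with linearly independent constraints. It offers another route in the polyhedral case, but that route leaves the main work to the cited result.

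In this note, we prove Yaman's theorem directly, without cuts, duality or extreme rays. A point with fractional $y$ that belongs to both one-sided hulls lies on two segments joining the neighboring integer levels of $y$, one segment for each bound. A median tells us how to average them into a segment that respects both bounds. The two ingredients are classical. Representing a point by a segment between the two sides of a split is standard in disjunctive programming (see Balas [10] and Bonami [11]), and the median is the usual way to prove Helly's theorem [12] for three intervals. Our contribution is their use in this problem, and the proof relies on no cited result.

Section 2 contains the proof and an extension that needs no sign condition. Section 3 recovers the applications to knapsack and arc sets, and Section 4 concludes.

## 2. Intersection of two sets with one integer variable

Let $Q\subseteq\mathbb R^n\times\mathbb R_+$ be convex, let $g\in\mathbb R^{1\times n}$, and let $\bar g_1,\bar g_2,b_1,b_2\in\mathbb R$. Put $U(y)=b_1-\bar g_1y$ and $L(y)=\bar g_2y-b_2$, and define

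$$P^1=\{(x,y)\in Q: gx\le U(y)\},\qquad P^2=\{(x,y)\in Q: gx\ge L(y)\}.$$

Let $X^i=P^i\cap(\mathbb R^n\times\mathbb Z)$ for $i=1,2$, and let $P=P^1\cap P^2$ and $X=X^1\cap X^2$. We call the last coordinate of a point its *level*. Theorem 1 of [5] is the case of the following theorem in which $Q$ is a polyhedron and all data are rational.

**Theorem 1.** *If $(\bar g_1+\bar g_2)(b_1+b_2)\le0$, then $\operatorname{conv}(X)=\operatorname{conv}(X^1)\cap\operatorname{conv}(X^2)$.*

**Proof.** The inclusion $\subseteq$ is clear. Let $(x,y)\in\operatorname{conv}(X^1)\cap\operatorname{conv}(X^2)$, so that $(x,y)\in P$. If $y$ is an integer, then $(x,y)\in X$. Otherwise $d<y<d+1$ for an integer $d\ge0$. For $v\in\mathbb R^n$, consider the segment

$$C(v)=\{(x+tv,\;y+t): t\in T\},\qquad\text{where } T=[d-y,\;d+1-y].$$

It contains $(x,y)$ and its ends have levels $d$ and $d+1$. Hence it suffices to find $v$ with $C(v)\subseteq P$.

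For $i=1,2$, there is a vector $v^i$ with $C(v^i)\subseteq P^i$. Indeed, write $(x,y)$ as a convex combination of points of $X^i$. Replace the points of level at most $d$ by their weighted average, and do the same for those of level at least $d+1$. This places $(x,y)$ on a segment in $P^i$ that reaches both levels, and the part between these levels is the required $C(v^i)$. Put $m_i=gv^i$.

By hypothesis, the two coefficients of the affine function $U-L$, namely $b_1+b_2$ and $-(\bar g_1+\bar g_2)$, do not have opposite signs. As $U(y)-L(y)\ge0$ and $y>0$, both are nonnegative, so $L\le U$ on $[d,d+1]$. Choose $\theta\in[0,1]$ with $gx=\theta L(y)+(1-\theta)U(y)$, and let $m_0$ be the slope of $\theta L+(1-\theta)U$. Then

$$L(y+t)\le gx+tm_0\le U(y+t)\qquad\text{for all } t\in T.\tag{1}$$

Let $m$ be the median of $m_0,m_1,m_2$. It lies between any two of these numbers. Since it lies between $m_1$ and $m_2$, some convex combination $v$ of $v^1$ and $v^2$ has $gv=m$, and $C(v)\subseteq Q$ because $Q$ is convex. Since $m$ also lies between $m_0$ and $m_i$ for $i=1,2$, the inclusions $C(v^i)\subseteq P^i$ and (1) give, for all $t\in T$,

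$$L(y+t)\le gx+\min\{tm_0,tm_2\}\le g(x+tv)\le gx+\max\{tm_0,tm_1\}\le U(y+t).$$

Thus $C(v)\subseteq P$. $\square$

The sign condition cannot simply be dropped. Take $Q=\mathbb R\times\mathbb R_+$ and the bounds $y\le x\le1-y$. The point $(\frac12,\frac12)$ is the midpoint of $(1,0),(0,1)\in X^1$ and of $(0,0),(1,1)\in X^2$, whereas every point of $X$ has level $0$. The next result shows that a missing bound on $y$ is the only possible obstruction.

Let $D=\{k\in\mathbb Z: L(k)\le U(k)\}$. The set $\operatorname{conv}(D)$ is empty, the whole line, or a half-line with an integer end.

**Theorem 2.** *For arbitrary $\bar g_1,\bar g_2,b_1,b_2$,*

$$\operatorname{conv}(X)=\{(x,y)\in\operatorname{conv}(X^1)\cap\operatorname{conv}(X^2): y\in\operatorname{conv}(D)\}.$$

**Proof.** Every point of $X$ has its level in $D$, which gives the inclusion $\subseteq$. For the converse, note that the proof of Theorem 1 uses the sign condition only to obtain $L\le U$ on $[d,d+1]$. If $y\in\operatorname{conv}(D)$ and $d<y<d+1$, then $[d,d+1]\subseteq\operatorname{conv}(D)$, and the affine function $U-L$ is nonnegative on $\operatorname{conv}(D)$. The same proof therefore applies. $\square$

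The additional bound is obtained by adding the two constraints and rounding. It corresponds to the extreme rays that the sign condition excludes in [5].

## 3. Applications

### 3.1. The knapsack set with two bounds

Partition $N$ into $N^+$ and $N^-$, allow $a_i=\infty$, and let $u,\ell>0$. Consider the constraints

$$\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i\le u_0+uy,\tag{2}$$

$$\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i\ge \ell_0+\ell y,\tag{3}$$

$$0\le x_i\le a_i\quad(i\in N),\qquad y\in\mathbb Z_+.\tag{4}$$

Let $X_C$ be defined by (2) and (4), let $X_L$ be defined by (3) and (4), and put $X_{LC}=X_C\cap X_L$. The arc set with capacity and minimum load constraints is the case where $N^-=\emptyset$ and all $a_i$ are finite.

**Corollary 1** (Yaman [5])**.** *If $u\ge\ell$ and $u_0\ge\ell_0$, then $\operatorname{conv}(X_{LC})=\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$.*

**Proof.** Apply Theorem 1 with $U(y)=u_0+uy$ and $L(y)=\ell_0+\ell y$. The product in its hypothesis is $(\ell-u)(u_0-\ell_0)\le0$. $\square$

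As in [5], Atamtürk's descriptions [4] of the two one-sided hulls then combine into a description of $\operatorname{conv}(X_{LC})$. Theorem 2 covers the remaining parameter values. One adds $y\ge\lceil(\ell_0-u_0)/(u-\ell)\rceil$ if $u>\ell$, and $y\le\lfloor(u_0-\ell_0)/(\ell-u)\rfloor$ if $u<\ell$. If $u=\ell$, Theorem 1 applies and nothing is added.

### 3.2. The arc set with two facilities

Suppose now that $N^-=\{j\}$, that $a_j=\infty$, and that the other $a_i$ are finite. Requiring $x_j$ to be an integer models a second facility of unit capacity. Let $Y_{LC}=\{(x,y)\in X_{LC}:x_j\in\mathbb Z\}$.

**Corollary 2** (Yaman [5])**.** *If $u_0,u,\ell_0,\ell$ and the finite $a_i$ are integers, $u\ge\ell$ and $u_0\ge\ell_0$, then $\operatorname{conv}(Y_{LC})=\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$.*

**Proof.** For a fixed integer $y$, the system (2)–(4) in $x$ has an integer right-hand side. Up to sign, the rows of its matrix are unit vectors and one vector with entries $\pm1$, so the matrix is totally unimodular. The solution set of such a system is the convex hull of its integer points [13]. Hence $Y_{LC}\subseteq X_{LC}\subseteq\operatorname{conv}(Y_{LC})$, and Corollary 1 gives the result. $\square$

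## 4. Conclusion

The proof of Theorem 1 rests on two facts. With one integer variable, membership in the convex hull is certified by a single segment. Moreover, the two bounds restrict this segment through a single number, the slope $gv$. With several integer variables a segment need not suffice, and our argument does not settle the questions that Yaman [5] raises about that case.

## References

[1] T.L. Magnanti, P. Mirchandani, R. Vachani, The convex hull of two core capacitated network design problems, Math. Program. 60 (1993) 233–250.

[2] A. Atamtürk, D. Rajan, On splittable and unsplittable flow capacitated network design arc-set polyhedra, Math. Program. 92 (2002) 315–333.

[3] A. Atamtürk, O. Günlük, Network design arc set with variable upper bounds, Networks 50 (2007) 17–28.

[4] A. Atamtürk, On the facets of the mixed-integer knapsack polyhedron, Math. Program. 98 (2003) 145–175.

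[5] H. Yaman, The splittable flow arc set with capacity and minimum load constraints, Oper. Res. Lett. 41 (2013) 556–558.

[6] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Math. Program. 47 (1990) 155–174.

[7] M. Di Summa, On a class of mixed-integer sets with a single integer variable, Oper. Res. Lett. 38 (2010) 556–558.

[8] K. Andersen, G. Cornuéjols, Y. Li, Split closure and intersection cuts, Math. Program. 102 (2005) 457–493.

[9] S. Dash, O. Günlük, C. Raack, A note on the MIR closure and basic relaxations of polyhedra, Oper. Res. Lett. 39 (2011) 198–199.

[10] E. Balas, Disjunctive programming, Ann. Discrete Math. 5 (1979) 3–51.

[11] P. Bonami, On optimizing over lift-and-project closures, Math. Program. Comput. 4 (2012) 151–179.

[12] E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, Jahresber. Dtsch. Math.-Ver. 32 (1923) 175–176.

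[13] A.J. Hoffman, J.B. Kruskal, Integral boundary points of convex polyhedra, in: H.W. Kuhn, A.W. Tucker (Eds.), Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 223–246.
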